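# Sharp Gain Conditions for Model-Free Control by Simultaneous Perturbation Without a Martingale Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that a controller for an unmodeled system is tuned in closed loop by simultaneous perturbation stochastic approximation (SPSA). The convergence proposition of Spall and Cristion assumes that the update drifts toward the optimum on average, given the current parameter value alone. This paper determines what such a drift condition implies. Together with bounded moments of order $q\ge2$, it gives almost sure convergence whenever an explicit series formed from the gains and the drift is finite. No martingale, Markov, mixing, or bounded-iterate assumption is needed. For regular gains, including the usual power laws, the series condition is also necessary for convergence on every such system. It follows that the original proposition, which assumes only second moments, is false as printed. With time-uniform drift and the customary gain exponents 0.602 and 0.101, almost sure convergence is guaranteed exactly when $q>3.495$. The exact worst-case almost sure rate exponent is also found for drift of at least linear strength and power-law gains with step exponent below one.

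**Index Terms**—Almost sure convergence, dependent noise, direct adaptive control, gain sequences, simultaneous perturbation stochastic approximation.

## I. INTRODUCTION

When a controller is tuned on a running system, each measurement depends on the controls applied earlier. If the system is unmodeled, little can be assumed about that dependence. Spall and Cristion [15] proposed SPSA [13] for this setting and stated an almost sure (a.s.) convergence result whose conditions make no reference to the memory of the system. Their central condition concerns the mean of the gradient estimate given only the current parameter value.

Other convergence theories put more structure on the noise. For martingale difference noise, the basic tool is the theorem of Robbins and Siegmund [12]. With bounded $q$th moments, square summability of the gains $a_k$ can be relaxed to $\sum a_k^{1+q/2}<\infty$ (Métivier and Priouret [10], Benaïm [2]; see also Mertikopoulos *et al.* [9]). Nguyen *et al.* [11] recently reached $\sum a_k^q<\infty$ under conditional moment bounds. Markovian noise is treated through the Poisson equation by Benveniste *et al.* [3] and Lauand and Meyn [7], and [8] applies this theory to one-measurement SPSA. Chen *et al.* [5] exploit independence between noise and perturbations, and Wang and Chong [16] impose conditions on individual noise paths. None of these hypotheses follows from a drift condition given the current iterate. The difference between conditioning on one value and on the whole past is familiar from weak martingales (Berman [4]), but we know of no earlier determination of its effect on the admissible gains.

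Let us describe that effect when the drift is that of [15] and is uniform in time. Let $c_k$ be the perturbation size, let $t_k=1+a_1+\dots+a_k$, and assume bounded moments of order $q\ge2$. For regular gains, we show that a.s. convergence holds for every system if and only if

$$
\sum_k\frac{a_k^{(q+1)/2}}{c_k^q}<\infty
\qquad\text{and}\qquad
\sum_k\frac{a_k}{c_k^q\,t_k^{q(q-1)/2}}<\infty. \tag{1}
$$

The general sufficient condition covers irregular gains, drift that fades with time, and stronger drift at large distances. It dispenses with two of the five conditions of [15]. For large $q$ it also admits gains with $\sum(a_k/c_k)^2=\infty$.

For $q=2$, the second series in (1) diverges. The proposition of [15] therefore needs correction as well as extension, and we give a system that satisfies all its hypotheses without converging a.s. Its first three conditions, with a square-integrable initial value, do imply convergence in probability.

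Section II describes the algorithm and the earlier claim. Section III proves convergence. Section IV proves necessity and treats power-law gains, and Section V concludes.

## II. OVERVIEW OF THE CONTROL PROBLEM

### A. The System and the Algorithm

The control is produced by a function approximator with parameter $\theta\in\mathbb R^p$. Applying it at iteration $k$ yields an observed loss, such as a squared tracking error, with mean $L_k(\theta)$. A minimizer of $L_k$ is denoted by $\theta_k^*$. Given deterministic gains $a_k,c_k>0$, SPSA is the recursion

$$
\hat\theta_k=\hat\theta_{k-1}-a_k\hat g_k. \tag{2}
$$

Let $\hat L_k^{(\pm)}$ be the losses observed at $\hat\theta_{k-1}\pm c_k\Delta_k$, where $\Delta_k$ is a random perturbation. The two-measurement gradient estimate has components

$$
\hat g_{k\ell}=\frac{\hat L_k^{(+)}-\hat L_k^{(-)}}{2c_k\Delta_{k\ell}}. \tag{3}
$$

The one-measurement estimate uses $\hat L_k^{(+)}/(c_k\Delta_{k\ell})$ instead. Section III uses only (2), so it covers both forms. The systems of Section IV use (3).

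### B. The Earlier Convergence Claim

Write $\bar g_k(\hat\theta_{k-1})=E[\hat g_k\mid\hat\theta_{k-1}]$. The proposition of [15] asserts that $\hat\theta_k\to\theta^*$ a.s. if $\theta_k^*\to\theta^*$ and the following conditions hold.

- **C1)** $a_k,c_k\to0$, $\sum a_k=\infty$, and $\sum(a_k/c_k)^2<\infty$.
- **C2)** The perturbations are symmetric, and the measured losses divided by $\Delta_{k\ell}$ have uniformly bounded second moments. (We apply this to every measurement entering $\hat g_k$.)
- **C3)** From some index on, $(\theta-\theta^*)^T\bar g_k(\theta)\ge\delta_k(\rho)>0$ for all $\rho>0$ and $\|\theta-\theta^*\|\ge\rho$, where $\sum a_k\delta_k(\rho)=\infty$.
- **C4)** On paths where a coordinate of $\hat\theta_k-\theta^*$ stays bounded away from zero, that coordinate of $\bar g_k(\hat\theta_{k-1})$ a.s. changes sign only finitely often.
- **C5)** In the inner product of C3), the small coordinates of $\theta-\theta^*$ asymptotically contribute less, in modulus, than the sufficiently large ones. For $p=1$, the first contribution is an empty sum and C5) follows from C3).

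The proof in [15] treats $\sum a_k(\hat g_k-\bar g_k(\hat\theta_{k-1}))$ as a martingale. That step needs the summands to be centered given the whole past, which the conditions do not provide.

## III. CONVERGENCE OF THE PARAMETER ESTIMATE

We state the conditions, prove the convergence result, and then compare the conditions with C1)–C5).

### A. Conditions and Notation

The norm is Euclidean. The letter $C$ denotes a finite constant independent of $k$, and $\asymp$ denotes equality up to such constant factors. Fix $\theta^*\in\mathbb R^p$, $q\ge2$, and $0\le\nu<2$. Put

$$
X_k=\hat\theta_k-\theta^*,\qquad \xi_k=X_k-X_{k-1},\qquad b_k=\frac{a_k}{c_k},\qquad s=\frac q{2-\nu}\ge\frac q2 .
$$

- **A1)** $E\|\hat\theta_0\|^q<\infty$ and $\sup_kE\|c_k\hat g_k\|^q<\infty$.
- **A2)** For each $\rho>0$ there are $K(\rho)<\infty$ and numbers $\delta_k(\rho)>0$ such that, for $k\ge K(\rho)$,
$$
X_{k-1}^TE[\hat g_k\mid\hat\theta_{k-1}]\ge\delta_k(\rho)\|X_{k-1}\|^\nu
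\quad\text{a.s. on }\{\|X_{k-1}\|\ge\rho\}.
$$
Moreover, $d_k=a_k\delta_k(\rho)$ satisfies $d_k\to0$ and $\sum d_k=\infty$.

The drift in C3) is the case $\nu=0$. We say that A2) holds in *full-past form* if it holds with conditioning on $\hat\theta_0,\dots,\hat\theta_{k-1}$. We say that the drift is *time-uniform* if $\delta_k(\rho)$ does not depend on $k$.

Suppressing the dependence on $\rho$, define

$$
t_k=1+\sum_{j\le k}d_j,\qquad h_k=\frac{d_kt_k^s}{\max_{j\le k}d_j^{1/2}t_j^s},
$$

$$
S=\sum_k b_k^q\,d_k^{1-q/2},\qquad S^*=\sum_k b_k^q\,h_k^{1-q}. \tag{4}
$$

Since $h_k\le d_k^{1/2}\to0$, finiteness of $S^*$ implies finiteness of $S$. Multiplying all $d_k$ by a positive constant affects the finiteness of neither series.

### B. The Convergence Result

**Proposition 1:** Let A1) and A2) hold.

(a) If $S^*<\infty$ for every $\rho$, then $\hat\theta_k\to\theta^*$ a.s.

(b) If $S<\infty$ for every $\rho$, then $\hat\theta_k\to\theta^*$ in probability. If also $\delta_k(\rho)=\kappa(\rho)\delta_k$, then any coordinatewise median of $\hat\theta_0,\dots,\hat\theta_{k-1}$, with weights $a_1\delta_1,\dots,a_k\delta_k$, converges a.s. to $\theta^*$.

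(c) If $S<\infty$ for every $\rho$ and A2) holds in full-past form, then $\hat\theta_k\to\theta^*$ a.s.

Statement (a) is the main result. Statement (c) is included for comparison: it is a standard application of [12] when $q=2$, and $S$ is the series of [2], [10] when $c_k=\delta_k=1$.

The proof borrows three ideas. Lyapunov functions of the form $(t+U(x))^s$ are used for passage times by Aspandiiarov *et al.* [1]. Discarding a neighborhood of the solution in order to exploit higher moments is related to the method of [11]. Using small increments to turn moment bounds into a.s. convergence goes back at least to Davenport *et al.* [6].

*Proof:* Part 1 gives a one-step inequality, and Part 2 sums it. Part 3 proves (b) and (c). Part 4 proves (a) by showing that a smoothed indicator of $\{\|X_k\|\ge2\rho\}$ has finite total variation.

Fix $\rho>0$, on which constants may depend, and consider $k\ge K(\rho)$ so large that $d_k\le1$. It suffices to prove each conclusion with tolerance $2\rho$ and then let $\rho\to0$ along a sequence. By A1), $E\|\xi_k\|^q\le Cb_k^q$, so every $X_k$ has a finite $q$th moment. Let $E_k$ denote conditional expectation given $X_{k-1}$, or given $X_0,\dots,X_{k-1}$ in case (c). Then

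$$
X_{k-1}^TE_k\xi_k\le-d_k\|X_{k-1}\|^\nu\quad\text{on }\{\|X_{k-1}\|\ge\rho\}. \tag{5}
$$

We use the Abel–Dini theorem: if $z_j>0$ and $Z_j=1+z_1+\dots+z_j\to\infty$, then $\sum z_jZ_j^{-r}$ is finite exactly when $r>1$.

*Part 1 (one-step inequality):* Define

$$
\psi(x)=\big[(\|x\|-\rho)(2\rho-\|x\|)\big]_+,\qquad
\chi(x)=\int_0^{\|x\|}\big[(r-\rho)(2\rho-r)\big]_+^q\,dr .
$$

The function $\psi$ is bounded and Lipschitz. The function $\chi$ is twice continuously differentiable, vanishes for $\|x\|\le\rho$, and equals a positive constant for $\|x\|\ge2\rho$. Also, $\nabla\chi=\psi^qx/\|x\|$ and $\|\nabla^2\chi\|\le C\psi^{q-1}$.

Let $\|w\|\le\|v\|$ and $\zeta=\min(1,\|v\|)$. The mean value theorem when $\|v\|\le1$, and boundedness otherwise, give

$$
\psi(x+w)\le\psi(x)+C\zeta,\qquad
|\chi(x+w)-\chi(x)|\le C\zeta\big(\psi(x)^{q-1}+\zeta^{q-1}\big). \tag{6}
$$

For $t\ge1$, put

$$
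U(x)=\frac{2\|x\|^{2-\nu}}{2-\nu},\qquad V(t,x)=\chi(x)\,(t+U(x))^s,\qquad D(t,x)=t^s\psi(x)^q+t^{s-1}\chi(x).
$$

The gradient in $x$ is

$$
\nabla V=\Big[\psi^q(t+U)^s\|x\|^{-1}+2s\chi\,(t+U)^{s-1}\|x\|^{-\nu}\Big]x.
$$

Since $s\ge1$, we have $V(t_k,x)-V(t_{k-1},x)\le sd_k\chi\,(t_k+U)^{s-1}$. Combining these facts with (5) gives a constant $\eta>0$ such that, at $x=X_{k-1}$,

$$
V(t_k,x)-V(t_{k-1},x)+\nabla V(t_k,x)^TE_k\xi_k\le-2\eta d_kD(t_k,x). \tag{7}
$$

We next bound the Taylor remainder. Because $(2-\nu)(s-1)-\nu=q-2$, for $\|x\|\ge\rho$ we have

$$
\|\nabla^2(t+U)^s\|\le C(t+U)^{s-1}\|x\|^{-\nu}\le C\big(t^{s-1}+\|x\|^{q-2}\big).
$$

The derivatives of $\chi$ are supported in $\rho\le\|x\|\le2\rho$, so the product rule yields

$$
\|\nabla^2V(t,x)\|\le C\big(t^s\psi(x)^{q-1}+t^{s-1}\chi(x)+\|x\|^{q-2}\big).
$$

Let $R=V(t,x+v)-V(t,x)-\nabla V(t,x)^Tv$. By (6) and $\|v\|^2\zeta^{q-1}\le\|v\|^q$,

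$$
R\le C\|v\|^2\big(t^s\psi(x)^{q-1}+t^{s-1}\chi(x)\big)+Ct^s\|v\|^q+C\|x\|^{q-2}\|v\|^2. \tag{8}
$$

For every $\epsilon>0$ and $0<d\le1$,

$$
\|v\|^2\psi^{q-1}\le\epsilon d\psi^q+C_\epsilon d^{1-q/2}\|v\|^q,\qquad
\|v\|^2\le\epsilon d+C_\epsilon d^{1-q/2}\|v\|^q .
$$

The first inequality is immediate if $\|v\|^2\le\epsilon d\psi$. Otherwise it follows from $\psi^{q-1}\le C\psi^{q/2-1}\le C(\|v\|^2/(\epsilon d))^{q/2-1}$. The second is the same argument with $\psi=1$.

Insert these in (8), with $\epsilon$ so small that the terms containing $\epsilon d$ total at most $\eta dD(t,x)$. Using (7) and $d_k^{1-q/2}\ge1$, we obtain

$$
E_kV(t_k,X_k)\le V(t_{k-1},X_{k-1})-\eta d_kD(t_k,X_{k-1})+E_ke_k, \tag{9}
$$

where

$$
e_k=Ct_k^sd_k^{1-q/2}\|\xi_k\|^q+C\|X_{k-1}\|^{q-2}\|\xi_k\|^2 .
$$

All terms are integrable, since for fixed $t$ the functions $V$ and $\nabla V$ grow at most like $\|x\|^q$ and $\|x\|^{q-1}$.

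*Part 2 (summation):* Let $B_k=\sum_{j\le k}b_j^2$. We first show that

$$
E\|X_k\|^q\le CB_k^{q/2}. \tag{10}
$$

The function $F(x)=(\|x\|-\rho)_+^q$ has a locally Lipschitz gradient. Off the sphere $\|x\|=\rho$, its Hessian is bounded by $CF^{1-2/q}$, where $0^0=1$. Hence

$$
F(x+v)\le F(x)+\nabla F(x)^Tv+C\big(F(x)^{1-2/q}\|v\|^2+\|v\|^q\big).
$$

At $x=X_{k-1}$ and $v=\xi_k$, the linear term has nonpositive mean by (5). With $m_k=(EF(X_k))^{2/q}$, Hölder's inequality gives

$$
m_k^{q/2}\le m_{k-1}^{q/2}+C\big(m_{k-1}^{q/2-1}b_k^2+b_k^q\big)\le(m_{k-1}+C'b_k^2)^{q/2}.
$$

Thus $m_k\le CB_k$, and (10) follows because $B_k\ge b_1^2>0$.

Call a positive nonincreasing sequence $\lambda_k$ *admissible* if

$$
\sum_k\lambda_kt_k^sd_k^{1-q/2}b_k^q<\infty .
$$

Every admissible sequence satisfies

$$
\sum_k\lambda_k^{2/q}b_k^2<\infty. \tag{11}
$$

This is immediate for $q=2$. For $q>2$, Hölder's inequality bounds the sum by

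$$
\Big(\sum_k\lambda_kt_k^sd_k^{1-q/2}b_k^q\Big)^{2/q}\Big(\sum_kd_kt_k^{-2s/(q-2)}\Big)^{1-2/q},
$$

and the last series is finite because $2s>q-2$.

By (11) and monotonicity, $\lambda_k^{2/q}B_k$ is bounded. Hölder's inequality and (10) then give

$$
\lambda_kE\big[\|X_{k-1}\|^{q-2}\|\xi_k\|^2\big]\le C(\lambda_k^{2/q}B_k)^{q/2-1}\lambda_k^{2/q}b_k^2\le C\lambda_k^{2/q}b_k^2 .
$$

Therefore $\sum\lambda_kEe_k<\infty$. Put $Q_k=\lambda_kV(t_k,X_k)$. Multiplying (9) by $\lambda_k\le\lambda_{k-1}$ yields

$$
E_kQ_k\le Q_{k-1}-\eta\lambda_kd_kD(t_k,X_{k-1})+\lambda_kE_ke_k. \tag{12}
$$

Taking expectations, we conclude that $EQ_k$ has a finite limit and that

$$
\sum_k\lambda_kd_k\,ED(t_k,X_{k-1})<\infty. \tag{13}
$$

*Part 3 (statements (b) and (c)):* If $S<\infty$, then $\lambda_k=t_k^{-s}$ is admissible, and (13) gives

$$
\sum_k\frac{d_k}{t_k}E\chi(X_{k-1})<\infty. \tag{14}
$$

Since $\sum d_k/t_k=\infty$, it follows that $\liminf E\chi(X_k)=0$. Moreover,

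$$
\chi(X_k)\le Q_k\le C\chi(X_k)+C\lambda_k\|X_k\|^q .
$$

Kronecker's lemma applied to (11) gives $\lambda_k^{2/q}B_k\to0$, so $\lambda_kE\|X_k\|^q\to0$ by (10). The limit of $EQ_k$ is therefore zero. Hence $E\chi(X_k)\to0$ and $P(\|X_k\|\ge2\rho)\to0$.

By (14), the series $\sum(d_k/t_k)\mathbf 1\{\|X_{k-1}\|\ge2\rho\}$ is a.s. finite. Kronecker's lemma gives

$$
t_k^{-1}\sum_{j\le k}d_j\mathbf 1\{\|X_{j-1}\|\ge2\rho\}\to0\quad\text{a.s.}
$$

Thus eventually more than half of the weight lies within $2\rho$ of $\theta^*$. Each coordinate of the weighted median then has error at most $2\rho$. This proves (b).

For (c), recall from [12] that a nonnegative adapted sequence converges a.s. if its conditional expected increments are bounded above by a nonnegative, predictable, a.s. summable sequence. In the full-past case, (12) shows that this applies to $Q_k$. Its limit is zero because $EQ_k\to0$. Hence $\chi(X_k)\to0$ a.s.

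*Part 4 (statement (a)):* Now take $\lambda_k=1/\max_{j\le k}d_j^{1/2}t_j^s$, so that $\lambda_kd_kt_k^s=h_k$. Since $h_k\le d_k^{1/2}$,

$$
\lambda_kt_k^sd_k^{1-q/2}=h_kd_k^{-q/2}\le h_k^{1-q}.
$$

Thus $S^*<\infty$ makes this sequence admissible, and (13) gives

$$
\sum_kh_kE\psi(X_{k-1})^q<\infty. \tag{15}
$$

Apply (6), and separate the cases $\|\xi_k\|\le h_k\psi(X_{k-1})$ and $\|\xi_k\|>h_k\psi(X_{k-1})$. As $h_k\le1$, we get

$$
\begin{aligned}
|\chi(X_k)-\chi(X_{k-1})|&\le C\big(\|\xi_k\|\psi(X_{k-1})^{q-1}+\|\xi_k\|^q\big)\\
&\le C\big(h_k\psi(X_{k-1})^q+h_k^{1-q}\|\xi_k\|^q\big).
\end{aligned}
$$

The expectations on the right are summable by (15) and $S^*<\infty$. So $\chi(X_k)$ a.s. has finite total variation and converges. Its limit is zero by Part 3. Therefore $\|X_k\|<2\rho$ for all large $k$, a.s. ∎

### C. Comments on the Conditions

Suppose that C1)–C3) hold and $\hat\theta_0$ is square integrable. Then A1) and A2) hold with $q=2$ and $\nu=0$. The requirement $d_k\to0$ costs nothing here, since the terms of a divergent positive series can be decreased so that they tend to zero and the series still diverges. Also, $S=\sum(a_k/c_k)^2<\infty$. Thus (b) gives convergence in probability, and (c) gives the conclusion of [15] if C3) is strengthened to the full past. Neither C4) nor C5) is needed.

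In A2), the index $K$ may depend on $\rho$, which C3) does not allow. This accommodates a vanishing finite-difference bias and a moving minimizer $\theta_k^*\to\theta^*$, either of which can reverse the drift close to $\theta^*$.

Finally, A1) and A2) involve only the laws of the individual pairs $(\hat\theta_{k-1},\hat g_k)$. Statement (a) holds for every joint law of the trajectory that is consistent with them.

## IV. NECESSITY OF THE GAIN CONDITIONS

This section constructs systems on which convergence fails, and then applies the results to [15] and to power-law gains.

### A. Systems Without Almost Sure Convergence

Fix $\delta_k>0$ such that $d_k=a_k\delta_k\to0$ and $\sum d_k=\infty$. We call the gains *regular* if the following hold.

- **R1)** $\sup_kc_k\delta_k<\infty$; equivalently, $d_k\le Cb_k$.
- **R2)** $d_j\asymp d_k$ and $b_j\asymp b_k$, uniformly for $k\le j\le k+1/d_k$.
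- **R3)** $d_kt_k^{2s}$ is within constant factors of a monotone sequence.

Under R3), either direction of monotonicity gives $h_k\asymp\min(d_k^{1/2},d_kt_k^s)$. Hence $S^*$ is finite exactly when both of the series

$$
S_1=\sum_kb_k^qd_k^{(1-q)/2},\qquad S_2=\sum_kb_k^q(d_kt_k^s)^{1-q}
$$

are finite. For $\delta_k=1$ and $\nu=0$, these are the series in (1).

**Proposition 2:** Let R1) and R2) hold.

(a) Suppose that $S_1=\infty$ or $S_2=\infty$. Then there is a scalar system for which (2)–(3), with independent symmetric $\pm1$ perturbations, satisfies A1) and A2) with $\delta_k(\rho)=\kappa(\rho)\delta_k$, and yet
$$
\limsup_k|\hat\theta_k-\theta^*|\ge1\quad\text{a.s.}
$$
If $S_1=\infty$, the iterates can be confined to a bounded interval.

(b) If $S=\infty$, there is such a system with A2) in full-past form.

Thus, for regular gains, the series conditions in Proposition 1(a) and 1(c) are necessary as well as sufficient.

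*Proof:* Take $\theta^*=0$. We construct a process $X_k\ge0$, with countably many possible values, that reaches level 1 infinitely often a.s. and satisfies, for some $\kappa>0$,

$$
\sup_kEX_k^q<\infty,\qquad E|\xi_k|^q\le Cb_k^q, \tag{16}
$$

$$
E[\xi_k\mid X_{k-1}=x]\le-\kappa d_k\max(1,x)^{\nu-1}\quad(x>0). \tag{17}
$$

With $\hat g_k=-\xi_k/a_k$, these imply A1) and A2). To verify (17), we may partition the sample space into classes at each time and verify it conditionally on each class.

Part 1 lets some paths rise steadily, while falling paths at the same positions keep the mean step negative. Parts 2 and 3 give two ways of supplying the falling paths. Part 4 treats (b), and Part 5 realizes the processes as runs of SPSA.

Choose $k_1$ large, and set

$$
N_j=\lfloor1/(8d_{k_j})\rfloor,\qquad k_{j+1}=k_j+8N_j,\qquad\beta_j=b_{k_j}.
$$

All $N_j$ are then large, and $N_j\to\infty$. *Episode* $j$ runs from time $k_j$ to time $k_{j+1}$. Within it, R2) gives $d_k\asymp1/N_j$, $b_k\asymp\beta_j$, and $t_k\asymp j$. Hence $S$, $S_1$, and $S_2$ are finite exactly when the respective series

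$$
\sum_j\beta_j^qN_j^{q/2},\qquad\sum_j\beta_j^qN_j^{(q+1)/2},\qquad\sum_j(N_j\beta_j)^qj^{-s(q-1)} \tag{18}
$$

are finite. Within an episode we omit $j$ and use the local time $i=k-k_j-6N\in[-6N,2N]$. A path at zero stays there unless a motion is prescribed below.

*Part 1 (one episode):* Let $1\le H\le N$ be an integer and let $\epsilon>0$. Consider the following mutually exclusive types of path.

- A *climber* with label $\tau\in\{1,\dots,N\}$ has position $(1-|i-\tau|/H)_+$. Each label has probability $\epsilon$.
- A *descender* with label $\tau\in\{1-2H,\dots,N\}$ arrives at position 1 at time $\tau$, and has position $(1-(i-\tau)/H)_+$ for $i\ge\tau$. The label has probability $2\epsilon$ if $\tau\le0$, and $\epsilon H/N$ if $\tau\ge1$.

Both types are at zero when the episode ends. The total probabilities of descenders and climbers are, respectively,

$$
f=5\epsilon H,\qquad r=\epsilon N=\frac{fN}{5H}. \tag{19}
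$$

At time $i$, form one class from all climbers and the descenders with $\tau\le i$. Consider the position $1-l/H$, where $0\le l<H$. The only member of the class that can step up from it is the climber with label $i+l$. Members with label $i-l$ step down.

If an upward climber is present, then $1-2H\le i-l\le N$. The downward probability is then either $2\epsilon$ or $\epsilon(1+H/N)$, while the upward probability is $\epsilon$. So the conditional mean step in this class is at most

$$
-\frac1H\cdot\frac{H/N}{2+H/N}\le-\frac1{3N}.
$$

If no upward climber is present, the step is $-1/H$. Thus (17) holds in this class.

At any step, at most $2H$ climber labels are moving. The contribution of the class to $E|\xi_k|^q$ is therefore at most

$$
(2H\epsilon+f)H^{-q}\le2fH^{-q}. \tag{20}
$$

*Part 2 (the case $S_1=\infty$):* Take $H=\lceil\sqrt N\rceil$. An *excursion* starts from zero at time $-6N$ and walks on the nonnegative multiples of $1/H$. From zero it steps up. From a positive position it steps up with probability $(1-1/H)/2$ and down otherwise. The walk stops on reaching 2 or after $N$ steps, whichever comes first.

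Let $\omega$ be the probability of reaching 2. Before stopping, the walk dominates an unrestricted walk driven by the same biased steps. By the central limit theorem, the position of that walk after $N$ steps tends in law to a normal variable with mean $-1$ and variance 1. Hence $\omega\ge10^{-3}$ for large $N$.

An unsuccessful excursion returns to zero by steps of $-1/H$, which takes at most $2H\le N$ steps. A successful excursion draws a descender label $\tau$, with probabilities proportional to those in Part 1. It moves at constant speed from 2 to 1, arrives at time $\tau$, and continues as a descender. The move from 2 to 1 takes between $3N$ and $7N$ steps.

Every step of an excursion has size at most $1/H$. At a positive position, its mean step given its history is at most $-1/(7N)$, since the walking phase has mean step $-1/H^2\le-1/(4N)$.

Now put

$$
r=\min\big(\tfrac12,\ \beta^qN^{(q+1)/2}\big),\qquad f=5Hr/N\le10rN^{-1/2}.
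$$

Independently in each episode, let the path be a climber with probability $r$, with a uniformly chosen label. Let it make an excursion with probability $f/\omega$, and otherwise rest at zero. These probabilities are valid for large $N$, and they produce the label probabilities of Part 1.

Inequality (17) holds in the class of Part 1 and in the class of all other excursions. Also, $0\le X_k\le2$ and

$$
E|\xi_k|^q\le CfH^{-q}\le CrN^{-(q+1)/2}\le C\beta^q,
$$

so (16) holds. By (18), $\sum r_j=\infty$. The second Borel–Cantelli lemma shows that the path a.s. climbs to 1 infinitely often.

*Part 3 (the case $S_1<\infty$ and $S_2=\infty$):* Here the descenders come from the tail of the initial distribution. Put

$$
z_j=(N_j\beta_j)^qj^{-s(q-1)},\qquad Z_j=1+z_1+\dots+z_j,
$$

so that $Z_j\to\infty$. For a small $\sigma>0$, define

$$
f_j=\sigma j^{-s}z_jZ_j^{-q/(q-1)},\qquad H_j=\lceil f_j^{1/q}/\beta_j\rceil,
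$$

and define $r_j$ by (19). We have $N_j\beta_jf_j^{1-1/q}=\sigma^{1-1/q}z_j/Z_j$. The Abel–Dini theorem gives

$$
\sum_jj^sf_j<\infty,\qquad\sum_jN_j\beta_jf_j^{1-1/q}=\infty. \tag{21}
$$

By R1), $N_j\beta_j$ is bounded away from zero. Since $f_j\le\sigma$ and $r_j\le\sigma^{1-1/q}/5$, a small $\sigma$ ensures that $H_j\le N_j$, $r_j\le1/2$, and $\sum f_j\le1/2$.

If $f_j^{1/q}\ge\beta_j$, then $r_j\ge N_j\beta_jf_j^{1-1/q}/10$. For all other $j$, we have $N_j\beta_jf_j^{1-1/q}\le N_j\beta_j^q$, which is summable because $S_1<\infty$. Therefore (21) implies $\sum r_j=\infty$.

Draw $J$ with $P(J=j)=f_j$ for $j\ge1$, and $J=0$ otherwise. If $J=0$, set $X_0=0$. If $J=j\ge1$, draw a descender label for episode $j$ with probabilities proportional to those in Part 1. Let $T$ be its arrival time on the original time scale, and set

$$
X_k=(1+t_T-t_k)^{1/(2-\nu)},\qquad0\le k\le T,
$$

where $t_0=1$. From time $T$, the path continues as that descender. In each episode $j>J$, let the path be a climber with probability $r_j/P(J<j)\le1$, with a uniform label, independently across episodes given $J$. The label probabilities are again those of Part 1.

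Since $t_T\le CJ$ when $J\ge1$, (21) gives $EX_0^q<\infty$. Also, $X_k\le\max(1,X_0)$. Before arrival, the mean value theorem and the boundedness of $d_k$ give

$$
-\xi_k\asymp d_kX_{k-1}^{\nu-1},\qquad1\le X_{k-1}\le X_0 .
$$

Thus (17) holds in the class of paths that have not yet arrived. By R1), this class contributes at most $Cd_k^qEX_0^q\le Cb_k^q$ to $E|\xi_k|^q$. The contribution (20) is at most $2\beta_j^q$ by the choice of $H_j$. Hence (16) and (17) hold. Conditionally on $J$, the second Borel–Cantelli lemma gives infinitely many climbs a.s.

*Part 4 (the case $S=\infty$):* Use the excursions of Part 2 without any climbers. Make an excursion with probability $\min(1,\beta^qN^{q/2})$, independently in each episode. Then (16) holds, and (17) holds given the whole past. These probabilities have infinite sum by (18), and $\omega\ge10^{-3}$. So the path a.s. reaches 2 infinitely often.

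*Part 5 (realization as a control problem):* Let $\ell(u)=\log(1+u^2)$. Given any of the processes above, define

$$
W_k=-\frac{\xi_k}{b_k}-\frac{\ell(X_{k-1}+c_k)-\ell(X_{k-1}-c_k)}2 .
$$

Regard $(X_{k-1},W_k)$ as an unobserved state of the system, generated independently of the perturbations. Use the controller $u=\theta$ and the target zero. During iteration $k$, let the output under control $u$ be the square root of the nonnegative quantity

$$
\hat L_k(u)=\ell(u)+|W_k|+W_k\sin\frac{\pi(u-X_{k-1})}{2c_k}. \tag{22}
$$

Then (22) is the squared tracking error. Start at $\hat\theta_0=X_0$. If $\hat\theta_{k-1}=X_{k-1}$, either value of $\Delta_k$ gives

$$
\hat g_k=\frac{\ell(X_{k-1}+c_k)-\ell(X_{k-1}-c_k)+2W_k}{2c_k}=-\frac{\xi_k}{a_k}.
$$

By induction, $\hat\theta_k=X_k$ for all $k$. ∎

### B. Failure Under the Original Conditions

**Corollary 1:** Let the gains satisfy C1), and R2) with $\delta_k=1$. Then there is a scalar system that satisfies C1)–C5) and $\theta_k^*\to\theta^*$, but for which $P(\hat\theta_k\to\theta^*)=0$.

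*Proof:* Take $q=2$ and $\nu=0$. Since $c_k\to0$, R1) holds and $S_2=\sum a_k/(c_k^2t_k)=\infty$. Consider the system of Proposition 2(a).

Because $|\ell'|\le1$, (16) bounds the second moments of $W_k$ and of both measured losses. This gives C2). Condition C3) follows from (17), on choosing the version $\bar g_k(\theta)=\theta$ at values that $X_{k-1}$ takes with probability zero. Condition C5) follows since $p=1$. Condition C4) restricts only paths that stay away from zero. Almost every path returns to zero infinitely often, and in any case $\bar g_k$ is positive at every positive position.

Finally, $L_k(\theta)=E\hat L_k(\theta)$ is smooth and satisfies $\ell\le L_k\le\ell+2E|W_k|$. We have $W_k=0$ unless $X_{k-1}$ or $X_k$ is nonzero. In episode $j$, this event has probability at most $Cf_j$ in Part 2, and at most $C\sum_{n\ge j}f_n$ in Part 3. Both bounds tend to zero, so $E|W_k|\to0$ by the Cauchy–Schwarz inequality. Thus $L_k$ has minimizers, and they all tend to $\theta^*=0$. ∎

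### C. Power-Law Gains and Rate of Convergence

Let $a_k=a/(k+A)^\alpha$ and $c_k=c/k^\gamma$, where $a,c>0$, $A\ge0$, $0<\alpha\le1$, and $\gamma\ge0$. With $\delta_k=1$, these gains are regular. We call a conclusion *guaranteed* if it holds for every run of (2)–(3) that meets the stated conditions.

**Corollary 2:** Assume A1) and A2) with time-uniform drift. If $\alpha<1$, a.s. convergence is guaranteed if and only if

$$
q(\alpha-\gamma)-(q-1)\max\Big\{\frac\alpha2,\ \alpha-\frac{q(1-\alpha)}{2-\nu}\Big\}>1. \tag{23}
$$

If $\alpha=1$ and $\gamma>0$, it is not guaranteed for any finite $q\ge2$ and $\nu<2$.

*Proof:* For $\alpha<1$, we have $t_k\asymp k^{1-\alpha}$, and (23) is the condition $S^*<\infty$. For $\alpha=1$, the terms of $S_2$ are of order $k^{q\gamma-1}(\log k)^{-s(q-1)}$. Apply Propositions 1 and 2. ∎

For the exponents $\alpha=0.602$ and $\gamma=0.101$ used in [14], [15], condition (23) is $q>3.495$. Fourth moments and time-uniform C3) therefore suffice, while third moments do not, even with bounded iterates. The exponents $\alpha=0.4$ and $\gamma=0.1$ violate C1), but satisfy (23) when $q>8$.

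**Corollary 3:** Let $\alpha<1$ and $\mu\ge0$, and assume A1). Suppose that for each $\rho>0$ there is $\kappa(\rho)>0$ such that, for all large $k$,

$$
X_{k-1}^T\bar g_k(\hat\theta_{k-1})\ge\kappa(\rho)\|X_{k-1}\|^2\quad\text{a.s. on }\{\|X_{k-1}\|\ge\rho k^{-\mu}\}. \tag{24}
$$

Then $k^\mu(\hat\theta_k-\theta^*)\to0$ a.s. is guaranteed if and only if

$$
\mu<\frac\alpha2-\gamma-\frac{1-\alpha/2}q. \tag{25}
$$

*Proof:* Put $Y_k=(k+1)^\mu X_k$. Then

$$
Y_k-Y_{k-1}=(k+1)^\mu\xi_k+\big((1+1/k)^\mu-1\big)Y_{k-1}.
$$

Minkowski's inequality gives $(E\|X_{k-1}\|^q)^{1/q}\le C\sum_{j\le k}b_j\le Ckb_k$. So $Y$ satisfies A1) with $\gamma+\mu$ in place of $\gamma$. By (24), on $\{\|Y_{k-1}\|\ge\rho\}$,

$$
Y_{k-1}^TE[Y_k-Y_{k-1}\mid Y_{k-1}]\le\big(-\kappa(\rho)a_k+C/k\big)\|Y_{k-1}\|^2 .
$$

Since $1/k=o(a_k)$, the process $Y$ satisfies A2) with time-uniform drift for every $\nu<2$. Choose $\nu$ so close to 2 that the maximum in (23) is $\alpha/2$. With $\gamma+\mu$ in place of $\gamma$, (23) becomes (25). Proposition 1(a) then gives $Y_k\to0$ a.s.

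Conversely, if (25) fails, then $S_1=\infty$ for the exponents $\alpha$ and $\gamma+\mu$. Let $Y_k\in[0,2]$ be the corresponding process from Part 2 of the proof of Proposition 2, and set $X_k=(k+1)^{-\mu}Y_k$. Then

$$
\xi_k=(k+1)^{-\mu}(Y_k-Y_{k-1})-\big(k^{-\mu}-(k+1)^{-\mu}\big)Y_{k-1}.
$$

The subtracted term is nonnegative and is $O(k^{-\mu-1})=O(b_k)$, so (16) holds for $X$. Inequality (17) for $Y$, together with $X_{k-1}\le2k^{-\mu}$, gives (24). Part 5 realizes $X$ as a run of SPSA, and $\limsup k^\mu X_k\ge1$ a.s. ∎

## V. SUMMARY AND CONCLUSIONS

Under the moment condition A1), a drift condition given only the current parameter value yields a.s. convergence of SPSA whenever $S^*<\infty$, whatever the memory of the system. For regular gains this condition is exact. It then splits into two series. The first accounts for excursions generated by the noise, and the second for paths that return slowly from far away. The hypotheses of [15] control neither series, although they do give convergence in probability from a square-integrable initial value.

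The necessity statements are worst-case results. Their systems are built for the given gains and use the two-measurement estimate, so a particular plant may converge under weaker conditions. We have not settled necessity for irregular gains, the case of moments of order below two, or the intermediate case in which the drift condition holds given a window of recent iterates.
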